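\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\ketbra}[1]{|#1\rangle\langle#1|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\begin{document}
\title{How many specimens make classical distributions compressible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In blind compression, Alice holds a specimen of an unknown member of a known ensemble, and Bob must produce a specimen of the same member. Anshu, Leung and Touchette found two distributions on $d$ symbols for which this costs $\log d-O(1)$ bits. We ask what happens if Alice holds $m$ independent specimens while Bob still needs only one.

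For fixed $k$ and $m$ and growing $d$, we show that incompressible ensembles of $k$ distributions exist if and only if $k\geq 2m$. An explicit ensemble of $2m$ distributions needs $\log d-O(1)$ bits, even with free entanglement and per-copy error $d^{-2}$. For $k<2m$, every ensemble can be compressed to $\frac{\lfloor k/2\rfloor}{m}\log d+O(1)$ bits, with shared randomness and vanishing error. For $k\geq3$ this coefficient is optimal in the worst case, up to a factor that is bounded and tends to one as $k$ grows. The case $k=2$ is exceptional. With a second specimen, every pair of distributions can be compressed to within $2.17$ bits of its Holevo information, whatever the alphabet size. No dimension-independent bound of this kind holds for pairs of quantum states.
\end{abstract}

\section{Introduction}

\subsection{Blind compression with several specimens and related scenarios}

The cost of conveying a random sample depends on how much the sender knows about its distribution. Fix an ensemble $\{p(x),P_x\}_{x=1}^k$ of distributions on an alphabet $\cC$ of size $d$. A Referee draws a label $X\sim p$, and Bob must output a symbol $C'$ distributed as $P_X$. He receives a message from Alice. The rate is the number of bits she sends per instance, over many independent instances. Two scenarios are standard.

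\begin{itemize}
\item In the \emph{visible} scenario Alice knows $X$. With shared randomness, the optimal rate is the Holevo information $\chi=\I(X:C)$, where $C\sim P_X$ \cite{DVC,BSST,Winter}. This is at most $\log k$.

\item In the \emph{blind} scenario she only has a specimen $C\sim P_X$. The optimal rate at vanishing error was found by Koashi and Imoto \cite{KI}. Following \cite{Horodecki,ALT}, its excess over $\chi$ is called the \emph{information defect}.
\end{itemize}

Anshu, Leung and Touchette \cite{ALT} proved that the defect can be nearly maximal at non-vanishing error. The uniform and the staircase distributions need a rate of at least $\log d-7$, even with free entanglement and per-copy error of order $1/(d^4\log d)$. They also bounded the defect from below by the inability to clone the specimen, and by the gain in distinguishability that a second specimen would bring.

This suggests giving Alice the second specimen. More generally, let her hold $m$ independent specimens $Y=(C_1,\ldots,C_m)$ of $P_X$, while Bob's task is unchanged. The blind scenario is $m=1$, and Alice learns $P_X$ as $m\to\infty$. \emph{How many specimens does she need before compression becomes possible?} For fixed $m$ she generally remains uncertain about $X$, so guessing the label causes an error that does not vanish. It is not evident that any number of specimens independent of $d$ should suffice.

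Later work on incompressibility has concerned a single specimen. It includes rate reductions at finite error \cite{KL}, a strong converse \cite{Kuroiwa}, and quantum ensembles that are incompressible at dimension-independent error \cite{Wolff,SZ}. Classical ensembles can always be compressed to $O(k\log\frac1\eps)$ bits at per-copy error $\eps$ \cite{HW}, but this bound diverges as the error vanishes.

The closest models to ours are rate-distortion coding with side information at the encoder \cite{KKL} and remote channel synthesis \cite{HG}. Those works give single-letter formulas for the rate, of the kind stated in Lemma \ref{lem:rate}. Our subject is the value of this formula when the side information consists of further specimens. We know of no earlier treatment of that question. In distributed simulation \cite{ACT}, one sample is also produced from several, but they are held by separate senders and the distribution is unrestricted.

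\subsection{Main results, techniques and consequences}

Let $R_m$ be the optimal rate with $m$ specimens at vanishing error. It is the same with shared randomness as with free entanglement, and the same for global as for local (per-copy) error. In the following two theorems $k,d\geq2$, and the $O(1)$ terms depend only on $k$.

\begin{theorem}\label{thm:threshold}
Let $m\geq1$.
\begin{enumerate}
\item[(a)] Suppose $k\geq2m$. Take the equiprobable distributions
\[
P_x(c)\propto(c+x)^2,\qquad c\in\{\tfrac1d,\tfrac2d,\ldots,1\},\quad x=1,\ldots,k .
\]
Then $\chi\leq1$, and every entanglement-assisted protocol with $m$ specimens and local error $\eps$ has rate at least
\[
\min\{\log d,\ \tfrac12\log\tfrac1\eps\}-O(1).
\]
\item[(b)] Suppose $k<2m$. Every ensemble of $k$ distributions on $d$ symbols satisfies
\[
R_m\leq\frac{\lfloor k/2\rfloor}{m}\log d+O(1).
\]
\end{enumerate}
\end{theorem}

Thus exactly $\lfloor k/2\rfloor+1$ specimens are needed to guarantee a saving of a constant fraction of $\log d$. The phenomenon of \cite{ALT} is the case $m=1$, $k=2$ of this threshold.

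Our second theorem describes the range below the threshold. Let $\Gamma(k,m,d)$ be the supremum of the defect $R_m-\chi$ over all ensembles of $k$ distributions on $d$ symbols, with arbitrary priors.

\begin{theorem}\label{thm:below}
Let $m\geq2$.
\begin{enumerate}
\item[(a)] For two distributions, the defect is bounded independently of $d$:
\[
\frac{\log e}{m}\ \leq\ \sup_d\,\Gamma(2,m,d)\ \leq\ \frac{3\log e}{2\lfloor m/2\rfloor}.
\]
\item[(b)] For $3\leq k<2m$,
\[
\Gamma(k,m,d)\geq\frac{\beta_k}{m}\log d-O(1),
\]
where $\beta_k>0$ depends only on $k$, and $\beta_k/\lfloor k/2\rfloor\to1$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\noindent We note three consequences.

\begin{itemize}
\item A second specimen lowers the rate for the ensemble of \cite{ALT} from at least $\log d-7$ to less than $3.17$ bits.

\item For two distributions, neither blocks nor errors are needed. With shared randomness, a channel with mutual information $I$ can be simulated exactly by a message of expected length at most $I+\log(I+1)+5$ \cite{LE}. So two specimens let Alice convey one \emph{exact} specimen with at most $11$ bits on average, for any pair of distributions on any finite alphabet.

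\item For $k\geq3$ and $d\to\infty$, the worst-case rate is $\min\{1,\frac{k}{2m}\}\log d$ up to a bounded factor. This factor tends to one as $k\to\infty$, uniformly in $m$.
\end{itemize}

Theorem \ref{thm:threshold}(a) rests on a partial fraction identity. It shows that correctness on $2m$ distributions controls the expectation of $\prod_i(C'-C_i)^2$, which forces Bob to output one of Alice's specimens. The same polynomial proves that cyclic polytopes are neighborly \cite{Gale}.

For the upper bounds, we use maximum entropy duality \cite{Csiszar} to write the defect as the amount by which an exponential family with $k-1$ parameters overfits $m$ samples. Such a family can rarely give a large excess weight to more than $\lfloor k/2\rfloor$ of the samples. We derive this from the Clarkson--Shor bound on subsets cut off by halfspaces \cite{CS}. A qualitative link between neighborly polytopes and the supports of exponential families is known; see \cite{RKA}. For $k=2$ this argument still leaves a term $\frac1m\log d$. We remove it with an inequality for one-parameter families (Lemma \ref{lem:two}).

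\subsection{Conclusion}

Extra specimens give a sharp threshold for classical incompressibility, and they single out ensembles of two distributions. They also separate classical from quantum ensembles. In Appendix \ref{app:quantum} we show that, for every $m\geq2$, two quantum states can require a rate $\Omega(m^{-2}\log d)$ at vanishing error.

Some questions remain. We do not determine the exact coefficient of $\log d$ for a given $k$ with $3\leq k<2m$, or the exact constant in Theorem \ref{thm:below}(a). The lower bounds in Theorem \ref{thm:below} use vanishing error and very uneven priors, unlike Theorem \ref{thm:threshold}(a). Finally, our compression maps are solutions of a convex program, and a direct description of them would be useful.

\section{Notation and facts used}

\subsection{Notation}

We write $\log$ for base $2$ and $\ln$ for the natural logarithm. Entropy $\Ent$ and mutual information $\I$ are in bits unless stated otherwise. The symbol $\Delta$ denotes total variation distance, or trace distance for quantum states. We set $u_+=\max\{u,0\}$. All alphabets are finite, and all priors $p(x)$ are positive.

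A \emph{map} is a stochastic matrix $K(c|y)$ from $\cC^m$ to $\cC$. It defines a Markov chain $X-Y-C'$. Its \emph{error} is
\[
\sum_xp(x)\,\Delta(P_x^{\otimes m}K,\,P_x).
\]
A map with error zero is \emph{exact}. Exactness does not depend on the prior, and the map $C'=C_1$ is always exact.

\subsection{Basic facts}

Besides the chain rule and data processing, we use the following results.

\begin{fact}[Channel simulation, \cite{Winter,Cuff}]\label{fact:sim}
Let $R>\I(Y:C')$. Given $n$ independent copies of $Y$ and shared randomness, Alice can send $nR$ bits so that her inputs and Bob's outputs are within total variation distance $o(1)$ of $n$ independent copies of $(Y,C')$.
\end{fact}

\begin{fact}[Minimax theorem, \cite{Sion}]\label{fact:minimax}
Let $K$ range over a compact convex subset of a Euclidean space, and $\lambda$ over a Euclidean space. If $L(K,\lambda)$ is continuous, concave in $K$ and affine in $\lambda$, then $\max_K\inf_\lambda L=\inf_\lambda\max_KL$.
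\end{fact}

\begin{fact}[Donsker--Varadhan inequality]\label{fact:DV}
Let $\tilde C$ have the law of $C'$ and be independent of $Y$. For every positive function $\varphi$,
\[
\I(Y:C')\geq\E\log\varphi(C',Y)-\log\E\,\varphi(\tilde C,Y).
\]
\end{fact}

\begin{fact}[Clarkson--Shor bound, \cite{CS}]\label{fact:CS}
For all $k\geq2$ and $j\geq1$ there is a constant $A$ with the following property. For any $z_1,\ldots,z_M\in\bR^k$, at most $AM^{\lfloor k/2\rfloor}$ sets of $j$ indices have the form $\{i:z_i\in H\}$ for an open halfspace $H$.
\end{fact}

Fact \ref{fact:CS} is usually stated for points in general position. This is no restriction, since each bounding hyperplane can be moved off the points and the points can then be perturbed.

\section{The rate and its dual form}

\begin{definition}[Blind compression with $m$ specimens]
The Referee prepares $n$ independent copies $(X^{(j)},Y^{(j)})$ of $(X,Y)$ and gives all the $Y^{(j)}$ to Alice. Alice and Bob share an arbitrary entangled state on $E_AE_B$, independent of the source. Alice sends a classical message $T$ of $nR$ bits, and Bob outputs registers $C'^{(1)},\ldots,C'^{(n)}$.

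The protocol has \emph{local error} $\eps$ if the state of each pair $X^{(j)}C'^{(j)}$ is within distance $\eps$ of the law of $(X,C_1)$. It has \emph{global error} $\eps$ if the joint state of the $n$ pairs is within distance $\eps$ of $n$ independent copies of that law.
\end{definition}

Let $R_m(\eps)$ be the minimum of $\I(Y:C')$ over maps with error at most $\eps$. The next lemma is standard \cite{ALT,KKL,HG}, and we include its short proof.

\begin{lemma}\label{lem:rate}
Every protocol with local error $\eps$ has $R\geq R_m(\eps)$. Every $R>R_m(0)$ is achievable with shared randomness and vanishing global error. Hence $R_m=R_m(0)$, and
\begin{equation}\label{eq:defect}
R_m-\chi=\min_{K\ \mathrm{exact}}\I(Y:C'|X).
\end{equation}
\end{lemma}

\begin{proof}
Measuring Bob's outputs does not increase the error. Let the Referee keep a copy $V$ of all the classical pairs $(X^{(j)},Y^{(j)})$. Then
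\begin{equation}\label{eq:converse}
nR\ \geq\ \I(V:T|E_B)\ \overset{(a)}{=}\ \I(V:TE_B)\ \overset{(b)}{\geq}\ \sum_{j=1}^n\I(X^{(j)}Y^{(j)}:C'^{(j)}).
\end{equation}
Step $(a)$ holds because $E_B$ is independent of $V$. Step $(b)$ uses data processing and the independence of the instances. On instance $j$ the protocol induces a map with error at most $\eps$, so each term is at least $R_m(\eps)$.

Achievability is Fact \ref{fact:sim} applied to an optimal exact map. Compactness gives $R_m(\eps)\to R_m(0)$ as $\eps\to0$. Finally, $\I(Y:C')=\I(X:C')+\I(Y:C'|X)$, and $\I(X:C')=\chi$ for an exact map.
\end{proof}

Given $\lambda:\cC\to\bR^k$ and a probability vector $\theta\in\bR^k$, define
\begin{equation}\label{eq:family}
Q_\theta(c)=\frac{e^{\langle\theta,\lambda(c)\rangle}}{\sum_{b\in\cC}e^{\langle\theta,\lambda(b)\rangle}}.
\end{equation}
Let $\pi_Y\in\bR^k$ be the posterior distribution of $X$ given $Y$.

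\begin{lemma}\label{lem:dual}
For every ensemble,
\[
R_m-\chi=\sup_\lambda\ \frac1m\,\E\sum_{i=1}^m\log\frac{Q_{\pi_Y}(C_i)}{P_X(C_i)}.
\]
\end{lemma}

\begin{proof}
We work in nats. Put
\[
L(K,\lambda)=\Ent(C'|Y)+\E\,\lambda_X(C')-\E\,\lambda_X(C_1).
\]
Its infimum over $\lambda$ is $\Ent(C'|Y)$ if $K$ is exact, and $-\infty$ otherwise. Conditioning on $Y$ replaces $\lambda_X(\cdot)$ by $\langle\pi_Y,\lambda(\cdot)\rangle$ in both expectations. The maximum over $K$ is therefore attained at the Gibbs distribution $K(\cdot|y)=Q_{\pi_y}$, and equals
\[
\E\ln\sum_be^{\langle\pi_Y,\lambda(b)\rangle}-\E\langle\pi_Y,\lambda(C_1)\rangle=-\E\ln Q_{\pi_Y}(C_1).
\]
By Fact \ref{fact:minimax},
\[
\max_{K\ \mathrm{exact}}\Ent(C'|Y)=-\sup_\lambda\E\ln Q_{\pi_Y}(C_1).
\]
An exact map has $\I(Y:C'|X)=-\E\ln P_X(C_1)-\Ent(C'|Y)$. Substitute this in (\ref{eq:defect}). Since $\pi_Y$ is symmetric in the specimens, we may replace $C_1$ by any $C_i$ and average over $i$.
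\end{proof}

\section{Incompressibility of $2m$ distributions}

This section proves Theorem \ref{thm:threshold}(a). We first show that a map with small error makes $\prod_i(C'-C_i)^2$ small. We then deduce the lower bound at zero error, and finally at non-zero error. Implied constants depend only on $k$, since $m\leq k/2$.

\subsection{The ensemble and a partial fraction identity}

Let $\cC=\{\frac1d,\ldots,1\}$ and write
\[
P_x(c)=\frac{(c+x)^2}{d\,Z_x},\qquad Z_x=\frac1d\sum_{c\in\cC}(c+x)^2 .
\]
We have $(x+\frac12)^2\leq Z_x\leq(x+1)^2$, so
\begin{equation}\label{eq:flat}
P_x(c)\leq2/d .
\end{equation}
Each $P_x$ therefore has entropy at least $\log d-1$, and $\chi\leq1$.

\begin{lemma}\label{lem:product}
Every map with error at most $\eps$ satisfies
\[
\E\prod_{i=1}^m(C'-C_i)^2=O(\eps).
\]
\end{lemma}

\begin{proof}
Let $\omega(z)=\prod_{x=1}^{2m}(z+x)$. For $y=(c_1,\ldots,c_m)$, define
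\[
G(z,y)=\frac{\prod_i(z-c_i)^2}{\omega(z)} .
\]
Both numerator and denominator are monic of degree $2m$ in $z$, and the roots of $\omega$ are simple. Expanding in partial fractions,
\[
G(z,y)=1+\sum_{x=1}^{2m}\frac{\prod_i(c_i+x)^2}{\omega'(-x)(z+x)}
=1+d^m\sum_{x=1}^{2m}f_x(z)\,P_x^{\otimes m}(y),
\]
where $f_x(z)=Z_x^m/(\omega'(-x)(z+x))$ is $O(1)$ on $[0,1]$. Multiply by $d^{-m}K(z|y)$ and sum over $y$ and $z$:
\[
d^{-m}\sum_{y,z}K(z|y)G(z,y)=1+\sum_{x=1}^{2m}\sum_zf_x(z)\,(P_x^{\otimes m}K)(z).
\]
For the exact map $C'=C_1$, the left side is zero. Subtracting that case gives
\[
d^{-m}\sum_{y,z}K(z|y)G(z,y)
=\sum_{x=1}^{2m}\sum_zf_x(z)\left[(P_x^{\otimes m}K)(z)-P_x(z)\right]=O(\eps).
\]
On $[0,1]$ we have $0<\omega\leq(2m+1)!$. Also $\Pr[Y=y]\leq2^md^{-m}$ by (\ref{eq:flat}). The lemma follows.
\end{proof}

\subsection{Lower bound at zero error}

If $K$ is exact, Lemma \ref{lem:product} forces $C'\in\{C_1,\ldots,C_m\}$. Hence $\Ent(C'|Y)\leq\log m$. Since $\Ent(C')\geq\log d-1$, we obtain
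\[
R_m\geq\log d-\log m-1 .
\]

\subsection{Lower bound at non-zero error}

Let $K$ have error at most $\eps$, and set
\[
h=\max\{1/d,\sqrt\eps\},\qquad L=\min_i|C'-C_i|,\qquad\Pi=\prod_i|C'-C_i|.
\]
Apply Fact \ref{fact:DV} to $\varphi(z,y)=h/(h+\min_i|z-c_i|)^2$. For every fixed $z\in\cC$, (\ref{eq:flat}) gives
\[
\E\,\varphi(z,Y)\leq\frac{4m}{d}\sum_{j\geq0}\frac{h}{(h+j/d)^2}\leq4m\Big(\frac1{dh}+1\Big)\leq8m .
\]
Therefore
\[
\I(Y:C')\geq\log\frac1h-2\,\E\log(1+L/h)-\log(8m).
\]
Theorem \ref{thm:threshold}(a) now follows from Lemma \ref{lem:rate} and the next claim.

\begin{claim}
$\E\log(1+L/h)=O(1)$.
\end{claim}

\begin{proof}
Let $g=\max\{\frac1d,\ \frac12\min_{i<j}|C_i-C_j|\}$, with $g=1$ if $m=1$. Suppose $L>0$, and let $C_i$ be a specimen nearest to $C'$. For $j\neq i$ we have both $|C'-C_j|\geq1/d$ and $|C'-C_j|\geq\frac12|C_i-C_j|$. Thus $L\leq\Pi/g^{m-1}$, and this also holds when $L=0$. As $g\leq1$,
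\[
\log(1+L/h)\leq\log(1+\Pi/h)+(m-1)\log(1/g).
\]
Lemma \ref{lem:product} gives $\E\,\Pi=O(\sqrt\eps)=O(h)$, so the first term has expectation $O(1)$.

For the second term, $\Pr[g\leq u]$ is zero when $u<1/d$. For $u\geq1/d$ it is $O(u)$, by (\ref{eq:flat}) and a union bound over pairs, conditionally on $X$. Hence $\E\ln(1/g)=\int_0^1\Pr[g\leq u]\,\frac{du}u=O(1)$.
\end{proof}

\section{Compressibility of fewer than $2m$ distributions}

We bound the expression in Lemma \ref{lem:dual} for each $\lambda$, conditionally on each value of $X$. The specimens are then independent with a fixed law $P$, which need not belong to the family (\ref{eq:family}).

\subsection{Two distributions}

For $k=2$, the family (\ref{eq:family}) can be written as
\begin{equation}\label{eq:onepar}
Q_\theta(c)\propto\nu(c)\,e^{\theta\xi(c)},\qquad\theta\in[0,1],
\end{equation}
with $\nu>0$ and $\xi$ real-valued. The next lemma says that such a family overfits two samples by at most a constant.

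\begin{lemma}\label{lem:two}
Let $C_1,C_2$ be independent with any common law $P$ on a finite set. For every family of the form (\ref{eq:onepar}),
\[
\E\max_\theta\,\ln\frac{Q_\theta(C_1)\,Q_\theta(C_2)}{P(C_1)\,P(C_2)}\leq3 .
\]
\end{lemma}

\begin{proof}
Number the symbols $1,2,\ldots$ so that $\xi$ is non-decreasing. Let $\sigma(c)=\max_\theta Q_\theta(c)$ be the Shtarkov envelope \cite{Shtarkov} of the family. Claim \ref{clm:interval} below shows that, for all $\theta$ and $a\leq b$,
\begin{equation}\label{eq:interval}
\ln\big(Q_\theta(a)Q_\theta(b)\big)\leq1+\ln\big(\sigma(a)\sigma(b)\big)-\sum_{c=a}^b\sigma(c).
\end{equation}
Put $w(c)=\frac12\Pr[\min(C_1,C_2)\leq c\leq\max(C_1,C_2)]$. By (\ref{eq:interval}), the expectation in the lemma is at most
\begin{equation}\label{eq:wbound}
1+2\sum_c\Big(P(c)\ln\frac{\sigma(c)}{P(c)}-\sigma(c)w(c)\Big)
\ \overset{(a)}{\leq}\ -1-2\sum_cP(c)\ln w(c).
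\end{equation}
The sums run over the support of $P$, and $(a)$ is $\ln z\leq z-1$ with $z=\sigma(c)w(c)/P(c)$.

Let $F$ be the distribution function of $P$. For every $v\in[F(c-1),F(c)]$,
\[
w(c)=\tfrac12\left[1-F(c-1)^2-(1-F(c))^2\right]\geq\tfrac12\left[1-v^2-(1-v)^2\right]=v(1-v).
\]
Consequently
\[
-\sum_cP(c)\ln w(c)\leq-\int_0^1\ln\big(v(1-v)\big)\,dv=2,
\]
and (\ref{eq:wbound}) is at most $3$.
\end{proof}

\begin{claim}\label{clm:interval}
Inequality (\ref{eq:interval}) holds.
\end{claim}

\begin{proof}
Let $\mu(u)=\sum_cQ_u(c)\xi(c)$. Its derivative is a variance, so $\mu$ is non-decreasing. Also $\frac{d}{du}\ln Q_u(c)=\xi(c)-\mu(u)$. Fix $\theta$ and define
\[
r_c(u)=\begin{cases}(\mu(u)-\xi(c))_+&\text{if }u<\theta,\\ (\xi(c)-\mu(u))_+&\text{if }u\geq\theta.\end{cases}
\]
The function $u\mapsto\ln Q_u(c)$ is concave. So $r_c$ is the absolute value of its derivative between $\theta$ and a maximizer, and vanishes almost everywhere else. It follows that
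\[
\ln\frac{\sigma(c)}{Q_\theta(c)}=\int_0^1r_c(u)\,du,\qquad
\sigma(c)-Q_\theta(c)=\int_0^1r_c(u)\,Q_u(c)\,du .
\]
For $a\leq c\leq b$, we have $r_c(u)\leq r_a(u)$ when $u<\theta$, and $r_c(u)\leq r_b(u)$ when $u\geq\theta$. Sum the second identity over these $c$ and use $\sum_cQ_u(c)\leq1$:
\[
\sum_{c=a}^b\sigma(c)\leq1+\int_0^1\big(r_a(u)+r_b(u)\big)\,du
=1+\ln\frac{\sigma(a)\sigma(b)}{Q_\theta(a)Q_\theta(b)} .\qedhere
\]
\end{proof}

Now let $m$ be even. Regard each half of $Y$ as one sample from $P^{\otimes m/2}$. The family $Q_\theta^{\otimes m/2}$ again has the form (\ref{eq:onepar}), so Lemmas \ref{lem:dual} and \ref{lem:two} give $R_m-\chi\leq(3\log e)/m$. If $m$ is odd, Alice discards one specimen. This proves the upper bound in Theorem \ref{thm:below}(a).

\subsection{The general case}

Let $s=\lfloor k/2\rfloor$. The hypothesis $k<2m$ says that $m\geq s+1$.

\begin{lemma}\label{lem:halfspace}
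There is a constant $B$, depending only on $k$, with the following property. For every finitely supported distribution on $\bR^k$ and every $\delta>0$, the probability that $s+1$ independent samples lie in a common open halfspace of mass at most $\delta$ is at most $B\delta$.
\end{lemma}

\begin{proof}
Draw $\lfloor1/(2\delta)\rfloor$ further samples, for a total of $M\geq1/(2\delta)$. If the first $s+1$ samples lie in such a halfspace, fix one. With probability at least $\frac12$ it contains none of the further samples, and then it cuts off exactly the indices $1,\ldots,s+1$.

By symmetry, all sets of $s+1$ indices are equally likely to be cut off by some open halfspace. Fact \ref{fact:CS} therefore bounds the probability in the lemma by
\[
\frac{2AM^s}{\binom M{s+1}}\leq\frac{2A(s+1)^{s+1}}{M}\leq4A(s+1)^{s+1}\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b)]
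On the support of $P$, define
\[
\ell_\theta(c)=\ln\frac{Q_\theta(c)}{P(c)},\qquad z(c)=\lambda(c)-\ln P(c)\cdot(1,\ldots,1)\in\bR^k .
\]
The entries of $\theta$ sum to one, so $\ell_\theta(c)-\langle\theta,z(c)\rangle$ does not depend on $c$. Hence $\{c:\ell_\theta(c)>u\}$ is the preimage under $z$ of an open halfspace. Its $P$-mass is at most $e^{-u}$, because $P<e^{-u}Q_\theta$ on it.

Let $J_u$ be the number of indices $i$ with $\ell_{\pi_Y}(C_i)>u$. Applying Lemma \ref{lem:halfspace} to each set of $s+1$ specimens gives
\[
\E\Big(\frac{(J_u-s)_+}{m}\Big)^{s+1}\leq\E\,\frac{\binom{J_u}{s+1}}{\binom m{s+1}}\leq Be^{-u}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:tail}
\frac1m\,\E\int_0^\infty(J_u-s)_+\,du\leq(s+1)B^{1/(s+1)} .
\end{equation}
Since $\ell_\theta(c)\leq\ln\frac1{P(c)}$, we also have
\[
\sum_i\ell_{\pi_Y}(C_i)\leq\int_0^\infty J_u\,du
\leq s\max_i\ln\frac1{P(C_i)}+\int_0^\infty(J_u-s)_+\,du .
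\]
The maximum has expectation at most $\ln\E\sum_i1/P(C_i)\leq\ln(md)$. Combining this with (\ref{eq:tail}) and Lemma \ref{lem:dual},
\[
R_m-\chi\leq\frac sm\log(md)+(s+1)B^{1/(s+1)}\log e .
\]
Finally, $\chi\leq\log k$ and $\frac sm\log m\leq s$.
\end{proof}

\section{Lower bounds for fewer than $2m$ distributions}

This section proves the lower bounds in Theorem \ref{thm:below}. In each example, one distribution $W$ is fixed and the others depend on a parameter $\tau$. The others constrain the exact maps, and the cost is paid under $W$. Asymptotic notation in $\tau$ refers to $\tau\to0$ with $k,m,d$ fixed.

\subsection{Two reductions}

Call $K$ a \emph{limit map} if it is the limit of exact maps $K_\tau$ along a sequence $\tau\to0$.

\begin{claim}\label{clm:limit}
If every limit map has $\I(Y:C')\geq r$ for $Y\sim W^{\otimes m}$, then $\Gamma(k,m,d)\geq r$.
\end{claim}

\begin{proof}
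Give $W$ the prior weight $1-\tau$, and let $K_\tau$ attain the minimum in (\ref{eq:defect}). The defect is at least $1-\tau$ times the mutual information of $K_\tau$ on the input $W^{\otimes m}$. Pass to a convergent subsequence and use continuity.
\end{proof}

For $k\geq3$ the alphabet will be $S\cup\{*\}$, where $|S|=N=d-1$. Let $W_q$ give mass $q/N$ to each element of $S$, and mass $1-q$ to $*$. Write $|y|$ for the number of entries of $y$ that lie in $S$. We say that the output is \emph{copied} if it lies in $S$ and equals an entry of $Y$.

\begin{claim}\label{clm:copy}
If $Y\sim W_q^{\otimes m}$ and the output is copied with probability at least $\gamma$, then
\[
\I(Y:C')\geq\gamma\log(N/m)-1 .
\]
\end{claim}

\begin{proof}
We may assume $N\geq m$. Under the product of the marginals of $Y$ and $C'$, copying has probability at most $m/N$. Apply data processing for relative entropy to the indicator of this event, and bound the binary entropy by $1$.
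\end{proof}

\subsection{Two distributions}

Let $W$ be uniform on $\{1,\ldots,d\}$, and let $P(j)\propto\tau^{e_j}$ with $e_j=(m+1)^j$. If $j$ exceeds every entry of $y$, exactness gives
\[
K_\tau(j|y)\leq\frac{P(j)}{P^{\otimes m}(y)}=O(\tau^{e_j-me_{j-1}})=O(\tau).
\]
So a limit map has $C'\leq\max_iC_i$. Its output under $W^{\otimes m}$ is uniform, and hence
\[
\I(Y:C')\geq\E\log\frac{d}{\max_iC_i}.
\]
As $d\to\infty$, the right side tends to $\int_0^1mu^{m-1}\log\frac1u\,du=(\log e)/m$. With Claim \ref{clm:limit}, this completes Theorem \ref{thm:below}(a).

\subsection{Three distributions}

Let $S=\{1,\ldots,N\}$ and $W=W_{1/m}$. The other two distributions are
\[
P(j)=\tau^j,\qquad P'(j)=\tau^{j+e_j}\qquad(j\in S),
\]
with the remaining mass on $*$. Fix $j\in S$. In the identity
\[
\tau^j=\sum_yK_\tau(j|y)P^{\otimes m}(y),
\]
split the tuples $y$ into three classes.

\begin{itemize}
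\item Suppose all entries of $y$ in $S$ are smaller than $j$. Then $P^{\otimes m}(y)\leq\tau^{-me_{j-1}}P'^{\otimes m}(y)$. By exactness for $P'$, these tuples contribute at most $\tau^{-me_{j-1}}P'(j)\leq\tau^{j+1}$.

\item Each of the $m$ tuples with one entry $j$ and all other entries $*$ has probability $(1+o(1))\tau^j$.

\item Every other tuple has probability at most $\tau^{j+1}$.
\end{itemize}

Divide by $\tau^j$. For a limit map, the values $K(j|y)$ on the second class sum to $1$. Under $W^{\otimes m}$, the output is thus copied with probability at least
\[
\frac1m\Big(1-\frac1m\Big)^{m-1}\geq\frac1{em}.
\]
Claims \ref{clm:limit} and \ref{clm:copy} give Theorem \ref{thm:below}(b) for $k=3$, with $\beta_3=1/e$.

\subsection{Four or more distributions}

Let $t=\lfloor k/2\rfloor-1$ and $S=\{\frac1N,\ldots,1\}$. For real $a$, define
\[
P_a(c)=\frac\tau N(c-a)^2\quad(c\in S),\qquad P_a(*)=1-\sum_{c\in S}P_a(c).
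\]
This is a distribution when $a\in[0,1]$ and $\tau\leq1$. The ensemble consists of $W=W_q$ and the $2t+1$ distributions $P_a$ with $a\in\{0,\frac1{2t},\ldots,1\}$. If $k$ is odd, repeat one of the latter.

\begin{lemma}\label{lem:rare}
Every limit map $K$ has the following properties.
\begin{enumerate}
\item[(a)] If $|y|\leq t$ and $c\in S$ is not an entry of $y$, then $K(c|y)=0$.
\item[(b)] Let $g_j$ be the average of $\sum_{c\in S}K(c|y)$ over the tuples with $|y|=j$. Then $g_j=j/m$ for $j\leq t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $c\in S$, consider the polynomial
\[
F_c(a)=\sum_yK_\tau(c|y)\,P_a^{\otimes m}(y)-P_a(c).
\]
Each entry of $P_a$ is a constant plus $\tau$ times a quadratic in $a$. So the coefficients of $F_c$ in degrees above $2t$ are $O(\tau^{t+1})$. By exactness, $F_c$ vanishes at $2t+1$ fixed points. Its part of degree at most $2t$ is therefore $O(\tau^{t+1})$ at these points. Lagrange interpolation shows that
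\begin{equation}\label{eq:coeff}
\text{every coefficient of }F_c\text{ is }O(\tau^{t+1}).
\end{equation}

For (a), evaluate at $a=c$. Since $P_c(c)=0$,
\[
K_\tau(c|y)\,P_c^{\otimes m}(y)\leq F_c(c)=O(\tau^{t+1}).
\]
Under the assumptions of (a), $P_c^{\otimes m}(y)=\Omega(\tau^t)$. Hence $K_\tau(c|y)\to0$.

For (b), substitute $a=v/\sqrt\tau$. As polynomials in $v$, the entries of $P_{v/\sqrt\tau}$ converge coefficientwise to those of $W_{v^2}$. Thus $\sum_{c\in S}F_c(v/\sqrt\tau)$ converges coefficientwise to
\begin{equation}\label{eq:bernstein}
\sum_{j=0}^m\binom mju^j(1-u)^{m-j}\Big(g_j-\frac jm\Big),\qquad u=v^2 .
\end{equation}
Here we used $u=\sum_j\binom mju^j(1-u)^{m-j}\frac jm$. By (\ref{eq:coeff}), the coefficient of $v^l$ before the limit is $O(\tau^{t+1-l/2})$, which tends to zero for $l\leq2t$. So (\ref{eq:bernstein}) is divisible by $u^{t+1}$. If $j$ is the least index with $g_j\neq j/m$, then the coefficient of $u^j$ in (\ref{eq:bernstein}) is non-zero. Any such $j$ must therefore exceed $t$.
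\end{proof}

By Lemma \ref{lem:rare}, under $W_q^{\otimes m}$ the output is copied with probability at least
\[
\gamma=\sum_{j\leq t}\binom mjq^j(1-q)^{m-j}\,\frac jm=q\,\Pr[\mathrm{Bin}(m-1,q)<t].
\]
For $q=t/(2m)$, Markov's inequality gives $\gamma\geq t/(4m)$. For $q=(t-t^{2/3})/m$, Chebyshev's inequality gives $\gamma\geq\frac tm(1-t^{-1/3})^2$. Claims \ref{clm:limit} and \ref{clm:copy} now yield
\[
\Gamma(k,m,d)\geq\frac{\beta_k}m\log\frac{d-1}m-1,\qquad
\beta_k=t\,\max\Big\{\frac14,\ (1-t^{-1/3})^2\Big\}.
\]
Since $\frac1m\log m\leq1$, this completes Theorem \ref{thm:below}(b).

\appendix
\section{Two quantum states with several specimens}\label{app:quantum}

For a quantum ensemble, Alice receives $(\rho^X)^{\otimes m}$ in each instance and Bob must output $\rho^X$. The upper bound of Theorem \ref{thm:below}(a) does not extend to this setting.

\begin{theorem}
For all $m,d\geq2$ there are two equiprobable states of dimension $2d$ whose entanglement-assisted rate, with $m$ specimens and vanishing local error, is at least
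\[
\frac1{4m^2}\log\frac{d-1}m-1 .
\]
Their Holevo information is at most $1$.
\end{theorem}

\begin{proof}
Let $N=d-1$, $S=\{1,\ldots,N\}$ and $q=1/m^2$. Put $\eta_j=\tau^{N+1-j}$ for $j\in S$, and $\eta_*=0$. Let $P(j)=\eta_j$ on $S$, with the remaining mass on $*$. Choose qubit states with $\langle0|\phi_c\rangle=1-\eta_c$, and define
\[
\rho^1=\sum_cW_q(c)\,\ketbra c\otimes\ketbra0,\qquad
\rho^2=\sum_cP(c)\,\ketbra c\otimes\ketbra{\phi_c}.
\]
Let $Y$ be the classical labels of Alice's specimens, and let $C'$ be the result of measuring the label of Bob's output. The proof of (\ref{eq:converse}) applies unchanged. By compactness, the rate at vanishing error is at least the minimum of $\frac12\I(Y:C'|X=1)$ over channels that take $(\rho^x)^{\otimes m}$ to $\rho^x$ for both $x$. We may assume that the channel dephases its output label.

For each $y$, the input is a pure state determined by $x$, and its image is supported in the support of $\rho^x$. The two images therefore have the form
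\[
\sum_cK_\tau(c|y)\,\ketbra c\otimes\ketbra0,\qquad
\sum_cK'_\tau(c|y)\,\ketbra c\otimes\ketbra{\phi_c}.
\]
Take a minimizing channel for each $\tau$, and pass to limits $K,K'$ along a sequence $\tau\to0$.

Suppose $|y|\leq1$. Let $j$ be its entry in $S$, or $j=*$ if there is none. The two inputs have overlap $1-\eta_j$. Monotonicity of the fidelity gives
\[
\sum_c(1-\eta_c)\sqrt{K_\tau(c|y)K'_\tau(c|y)}\geq1-\eta_j .
\]
In the limit this forces $K(\cdot|y)=K'(\cdot|y)$. Since $\sum_c\sqrt{K_\tau(c|y)K'_\tau(c|y)}\leq1$, it also gives
\[
\sqrt{K_\tau(c|y)K'_\tau(c|y)}\leq\eta_j/\eta_c\qquad(c\in S).
\]
So $K(c|y)=0$ for all $c\in S$ if $j=*$, and for all $c>j$ otherwise. If $j\in S$ and $c<j$, exactness for $\rho^2$ gives $K'_\tau(c|y)\leq P(c)/P^{\otimes m}(y)=O(\tau)$. Thus $K(c|y)=0$ in this case too.

Hence, whenever $|Y|\leq1$, an output of $K$ that lies in $S$ is copied. Under $W_q^{\otimes m}$ the output lies in $S$ with probability $q$, while $\Pr[|Y|\geq2]\leq m^2q^2/2$. The output is therefore copied with probability at least $1/(2m^2)$. Claim \ref{clm:copy} and continuity give the stated bound for a sufficiently small $\tau$ in the sequence.
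\end{proof}

\end{document}
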